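# G-IMPL: Learning Ground-State Minimization Policies for Parameterized BBOs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted diffusion models can learn solvers for parameterized black-box optimization (BBO), but the guarantee of Hu and Li requires learning errors that are exponentially small in the dimension. We show that one extra factor in the weights can remove this requirement. Each sample is slightly noised, and its weight is multiplied by one plus a quarter of its denoising loss, measured relative to the zero predictor. The resulting method, G-IMPL, follows the ground-state path of quantum annealing. Its cost is polynomial in the dimension, the inverse accuracy and the Wasserstein action of that path. The action is polynomial whenever the spectral gap is inverse polynomial, and also for some objectives with exponentially many global minimizers. We prove that inverse-polynomial learning errors suffice. We also prove that a particle version needs only polynomially many value queries and least-squares fits, provided the ground-state scores lie near a hypothesis class of polynomial entropy. This second result assumes nothing about the distributions that the algorithm visits. For linear classes it gives a classical polynomial-time simulation of the quantum annealer.

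## I. Introduction

Diffusion models [2] can represent distributions with many modes, which makes them attractive for non-convex optimization [3], [4]. Hu and Li [1] use them to solve a whole family of objectives $f(x;\xi)$ from value queries. Their framework, IMPL, repeatedly multiplies a policy $\pi(\cdot|\xi)$ by $\exp(-\lambda_0 f)$ and fits a new model to the result. They ask whether such a *minimization policy* can be learned with provable efficiency.

Their bound on the number of iterations is small. However, the error allowed in an iteration is below the relative volume of a small ball, so their sample bound is exponential in the dimension $d$. Section III-B shows that this sensitivity is real even for a convex objective. A small error can delete the region on which later iterations should concentrate.

We change both the target and the update. The target is regularized by Fisher information in place of entropy, which makes it the squared ground state of a Schrödinger operator. This is the distribution prepared by quantum annealing [5], [6]. The update reaches it using function values and the denoising loss at one noise level. We obtain three results.

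- **Errors add up without amplification** (Theorem 3). Inverse-polynomial errors, averaged over $\xi$, suffice whenever the ground-state path has polynomial action. No coverage, convexity or spectral gap is assumed.
- **Approximating the target scores is enough** (Theorem 4). A particle version samples the squared ground state using least-squares regression over a class that approximates the ground-state scores. The class need not describe the particles.
- **The solver can be amortized** (Theorem 6). Polynomially many queries yield a conditional diffusion model that solves new instances without further queries.

The polynomials have large degree, and we have not optimized them. Some condition such as bounded action is unavoidable, because general Lipschitz minimization needs exponentially many queries.

Section II gives the setting and Section III the algorithms. Section IV states the complexity bounds, and Section V bounds the action in examples. The longer proofs are in the appendix.

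### A. Related Work

Real-space adiabatic optimization runs in polynomial time on a quantum computer when the gap is inverse polynomial. This covers non-convex families on which Langevin dynamics is exponentially slow [6], [7]. Its usual classical counterpart, diffusion Monte Carlo, samples the ground state rather than its square, and can need exponentially many particles despite a large gap [8]. In related oracle settings no efficient classical simulation exists [9], [10], so a learnability hypothesis is to be expected.

Polynomial guarantees are known when a suitable guiding function or exact amplitude ratios are *given* [11], [12]. Pilati, Inack and Pieri [13] learn a guide from the particles and support the method numerically. To our knowledge, Theorem 4 is the first polynomial bound for a population method of this kind whose guide is learned from a general class.

The closest continuous-time work is by Claisse, Conforti, Ren and Wang [14]. They identify imaginary-time Schrödinger evolution as the entropic gradient flow of a Fisher-regularized objective. They also write it as a diffusion killed at a rate involving the squared score, but set that route aside because the score is hard to evaluate. Our update realizes this flow with a learned score, and we bound the resulting errors.

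The use of Wasserstein action comes from the analysis of annealed Langevin dynamics by Guo, Tao and Chen [15], where the scores are known. Halmos and Hanin [16] go in the opposite direction to ours, building a Hamiltonian from a learned score. Our weights have antecedents in the Donsker–Varadhan formula [17], prediction-error bonuses [18], and training on a squared-target-over-model distribution [19]. The particle martingale is standard [20], and the final diffusion fit follows [21], [22].

## II. Settings

Instances $\xi$ are drawn from a distribution $\rho$, and $f(\cdot;\xi)$ is accessed through value queries. As in [1], let $f^\star(\xi)$ be the minimum value and let
$$L_\alpha(\xi)=\{x: f(x;\xi)\le f^\star(\xi)+\alpha\}.$$
We seek a policy $\pi(\cdot|\xi)$ that puts most of its mass on $L_\alpha(\xi)$.

**Assumption 1 (Objective).** Each $f(\cdot;\xi):\mathbb R^d\to[0,F]$ is $K$-Lipschitz and has a global minimizer of norm at most $C_x$.

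A known compact constraint set $\mathcal X(\xi)$ is handled by adding $K\operatorname{dist}(x,\mathcal X(\xi))$, shifting the result to be nonnegative, and capping it at a level above $f^\star+\alpha$. This at most doubles $K$. Projecting an $\alpha$-minimizer of the new objective onto $\mathcal X(\xi)$ gives an $\alpha$-minimizer of the constrained problem.

### A. Ground States and Their Action

Let $\gamma=\mathcal N(0,I)$ and $\mathcal L=\Delta-x\cdot\nabla$. For $0\le\lambda\le\Lambda$, consider
$$\mathcal H_\lambda=-\mathcal L+\lambda f(\cdot;\xi)\qquad\text{on }L^2(\gamma).$$
This operator is unitarily equivalent to $-\Delta+|x|^2/4-d/2+\lambda f$. It is the Hamiltonian of [6] with a harmonic trap in place of a box.

Let $E_\lambda$ be its lowest eigenvalue and $\varphi_\lambda$ the corresponding positive unit eigenfunction. Define
$$\mu_\lambda=\varphi_\lambda^2\,\gamma,\qquad b_\lambda=\nabla\log\varphi_\lambda .$$
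We call $b_\lambda$ the *ground-state score*. Note that $\mu_0=\gamma$. The Wasserstein speed and the *action* of the path are
$$|\dot\mu_\lambda|=\sup\Big\{\tfrac{d}{d\lambda}\!\int q\,d\mu_\lambda:\ q\in C_c^\infty,\ \int|\nabla q|^2d\mu_\lambda\le1\Big\},\qquad \mathcal A(\xi)=\Lambda\int_0^\Lambda|\dot\mu_\lambda|^2d\lambda. \tag{1}$$

**Assumption 2 (Action).** $\mathcal A(\xi)\le A$ for all $\xi$, where $A\ge1$.

Throughout, $B$ is any number with $B\ge\max\{\Lambda K,\sqrt{\Lambda F},\sqrt d\}$.

### B. One Denoising Step

For a step size $t>0$, put
$$a=e^{-t},\qquad\sigma=\sqrt{1-a^2},\qquad\tau=\frac{\sigma^2}{2a^2}.$$
Given $x$, let $\bar x$ be its projection onto the ball $\mathbb B=\{|x|\le1/\sigma\}$. Draw $\omega\sim\gamma$ and set
$$y=a\bar x+\sigma\omega,\qquad v=a\omega-\sigma\bar x. \tag{2}$$
This is a forward diffusion step with the velocity target of [23].

A *denoiser* is a map $\hat v(y)$ with $|\hat v|\le\kappa:=2\sigma B/a$. Its loss relative to the zero predictor is
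$$\ell(\hat v)=|v-\hat v(y)|^2-|v|^2 .$$
A vector field $b$ with $|b|\le B$ defines the denoiser $v_b=-(2\sigma/a)\,b$.

## III. Algorithm Design

### A. Minimization Policy Design

Our target is $\pi^\star(\cdot|\xi)=\mu_\Lambda$. By the Rayleigh principle, it minimizes
$$\mathbb E_\pi f+\frac{I(\pi\|\gamma)}{4\Lambda},\qquad I(\pi\|\gamma)=\mathbb E_\pi\Big|\nabla\log\frac{d\pi}{d\gamma}\Big|^2 .$$

**Lemma 1 (Concentration of the Target).** *Under Assumption 1, let $r=\min\{1,\alpha\delta/(2K\sqrt d)\}$ and $\Lambda=(C_x^2+d/r^2)/(2\alpha\delta)$. Then $\pi^\star(L_\alpha(\xi)|\xi)\ge1-\delta$ for every $\xi$.*

*Proof.* Let $x^\star$ be a minimizer of norm at most $C_x$. The law $\mathcal N(x^\star,r^2I)$ has relative Fisher information $|x^\star|^2+d(r-1/r)^2\le C_x^2+d/r^2$. Its mean objective is at most $f^\star+Kr\sqrt d$. Comparing $\pi^\star$ with this law gives $\mathbb E_{\pi^\star}f-f^\star\le\alpha\delta$. Apply Markov's inequality. ∎

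### B. Reweighting Alone Amplifies Errors

**Proposition 2.** *Run IMPL [1] for $f(x)=|x|$ on the unit ball, with step $\lambda_0\le d/2$. One total variation error of size at most $e^{-d/6}$ can force $\pi_h(L_{1/2})=0$ for all $h\ge1$.*

*Proof.* The first exact update of the uniform law gives $L_{1/2}$ mass at most $2^{-d}e^{\lambda_0}\le e^{-d/6}$. Let $\pi_1$ be this update conditioned on the complement of $L_{1/2}$. Later exact updates preserve null sets. ∎

### C. Ground-State IMPL (G-IMPL)

Let $\lambda_h=\Lambda h/H$. In round $h$, a sample noised by (2) receives the weight
$$\boxed{\,w_h=\exp\big(-2\tau\lambda_h f(y;\xi)\big)\cdot\operatorname{clip}\big(1+\tfrac14\ell(\hat v_h)\big)\,} \tag{3}$$
where clip is projection onto $[1/2,3/2]$. The first factor is the IMPL weight. The second favors samples that the model denoises poorly.

Fix $0<\eta\le\eta_0$, where $\eta_0$ is a small universal constant, and choose
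$$t=\eta^4A^{-2}B^{-12},\qquad H=\lceil A/(\eta t)\rceil=O(A^3B^{12}\eta^{-5}). \tag{4}$$

> **Algorithm 1: G-IMPL**
>
> Set $\pi_0=\gamma$. For $h=1,\dots,H$:
> 1. Draw $\xi\sim\rho$ and $x\sim\pi_{h-1}(\cdot|\xi)$, and form $(y,v)$ by (2).
> 2. Learn a predictor $\tilde v_h(y;\xi)$ of $v$. Let $\hat v_h$ be its projection onto the ball of radius $\kappa$.
> 3. Let $\nu_h(\cdot|\xi)$ be the law of $y$ reweighted by (3). Learn a conditional density $\pi_h\approx\nu_h$.

As in [1], step 3 can use a weighted diffusion loss with one query per sampled instance. All weights lie in $[1/4,3/2]$.

**Theorem 3 (Concentration of G-IMPL).** *Under Assumptions 1 and 2, use the parameters (4) and let $\varepsilon=\eta/H^2$. Suppose that in every round*
$$\mathbb E\big|\tilde v_h(y;\xi)-\mathbb E[v\,|\,y,\xi]\big|^2\le\varepsilon^2,\qquad \mathbb E_\xi\, d_{\rm TV}\big(\pi_h(\cdot|\xi),\nu_h(\cdot|\xi)\big)\le\varepsilon .$$
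*Then*
$$\mathbb E_\xi\, d_{\rm TV}\big(\pi_H(\cdot|\xi),\pi^\star(\cdot|\xi)\big)=O(\eta^{1/4}).$$

*Proof.* See Appendix D. ∎

Take $\Lambda$ from Lemma 1 and $\eta=\min\{\eta_0,\delta^4\}$. Then $\mathbb E_\xi\,\pi_H(L_\alpha(\xi)|\xi)\ge1-O(\delta)$, and both $H$ and $1/\varepsilon$ are polynomial in $d,K,F,C_x,A,1/\alpha,1/\delta$. If the error bounds hold for each $\xi$, so does the conclusion.

The proof rests on two properties of (3), after a constant rescaling of the weights. For *every* denoiser, the square root of the reweighted density dominates one step of a linear contraction that follows the ground state. For a denoiser no worse than $v_{b_{\lambda_h}}$, the total mass hardly grows. The ground state therefore accounts for almost all of the mass.

### D. G-IMPL Implemented by Particles

The second property does not require an accurate denoiser. It only requires a denoiser that competes with one fixed field. This lets us dispense with the generative fit in each round.

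> **Algorithm 2: Particle G-IMPL for one instance**
>
> Input: a class $\mathscr F$ of vector fields bounded by $B$.
>
> Draw $x_0^1,\dots,x_0^n$ independently from $\gamma$. For $h=1,\dots,H$:
> 1. Apply (2) independently to each $x_{h-1}^i$, obtaining $(y_h^i,v_h^i)$.
> 2. Find $\hat b_h\in\mathscr F$ minimizing $\sum_i|v_h^i-v_b(y_h^i)|^2$.
> 3. Query $f$ at each $y_h^i$ and compute (3) with $\hat v_h=v_{\hat b_h}$.
> 4. Draw $x_h^1,\dots,x_h^n$ independently from the points $y_h^i$, in proportion to their weights.
>
> Return a uniformly chosen final particle.

To obtain a policy, run Algorithm 2 on $M$ independent instances and fit one conditional diffusion model to the outputs. For $\delta\in(0,1)$, this model uses the step $t'=\delta^2/B^2$ and $J=\lceil\log(B/\delta)/t'\rceil$ levels. Primes denote the quantities of Section II-B for the step $t'$.

Noise each output $J$ times by (2), with step $t'$ and no projection, to get $z_0,\dots,z_J$. At each level $k$, fit a denoiser $\hat v'_k$ by least squares over a class $\mathscr F'$ of fields $b(z;\xi)$. The policy $\hat\pi(\cdot|\xi)$ is the law of $z_0$ under
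$$z_J\sim\gamma,\qquad z_{k-1}=a'z_k-\sigma'\big(\hat v'_k(z_k;\xi)+\omega_k\big),\qquad\omega_k\sim\gamma. \tag{5}$$

## IV. Theoretical Analysis

**Assumption 3 (Hypothesis Class).** The class $\mathscr F$ is finite. For every $\xi$ and $h$, some $b\in\mathscr F$ satisfies $|b(y)-b_{\lambda_h}(y)|\le t$ for all $|y|\le2/\sigma$. The fields may take $\xi$ as an additional input.

This assumption concerns only the target path. The corresponding assumption in [1] concerns the algorithm's own iterates.

**Theorem 4 (Query Complexity of Particle G-IMPL).** *Under Assumptions 1–3, use the parameters (4) and*
$$n\ge CH^4\eta^{-3}\log(|\mathscr F|/\eta),$$
*where $C$ is a universal constant. For every $\xi$, the law of the output of Algorithm 2 is within $O(\sqrt\eta)$ of $\pi^\star(\cdot|\xi)$ in total variation. The algorithm uses $nH$ value queries and $H$ least-squares fits.*

*Proof.* See Appendix E. ∎

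**Corollary 5 (Polynomial Time).** *Let $\Psi_1,\dots,\Psi_D$ be efficiently computable fields with $\sum_j|\Psi_j|\le B$. Suppose Assumptions 1 and 2 hold, and the approximants in Assumption 3 can be taken from $\{\sum_j\theta_j\Psi_j:\theta\in[-1,1]^D\}$. Then $\pi^\star(\cdot|\xi)$ can be sampled to accuracy $O(\sqrt\eta)$ with $\operatorname{poly}(A,B,D,1/\eta)$ value queries and real arithmetic operations.*

*Proof.* See Appendix E. ∎

For the final fit, let $p_k(\cdot|\xi)$ be $\pi^\star(\cdot|\xi)$ after $k$ noising steps of size $t'$. Put $b'_k=\frac12\nabla\log(dp_k/d\gamma)$.

**Assumption 4 (Policy Class).** The class $\mathscr F'$ is finite and its fields are bounded by $B$. For each $1\le k\le J$, some $b\in\mathscr F'$ satisfies $\mathbb E_\xi\mathbb E_{p_k}|b-b'_k|^2\le\delta^2/\log(eB/\delta)$.

**Theorem 6 (Sample Complexity of the Policy).** *Take $\Lambda$ from Lemma 1, and set*
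$$M=\lceil J^2B^2\delta^{-2}\log(2|\mathscr F'|)\rceil,\qquad\eta=\min\{\eta_0,(\delta/M)^2\}.$$
*Take the least $n$ allowed by Theorem 4. Under Assumptions 1–4,*
$$\mathbb E\,d_{\rm TV}\big(\hat\pi(\cdot|\xi),\pi^\star(\cdot|\xi)\big)=O(\delta),\qquad\mathbb E\,\hat\pi(L_\alpha(\xi)|\xi)\ge1-O(\delta),$$
*where the expectation is over training and a fresh $\xi\sim\rho$. The total number of queries is*
$$\operatorname{poly}\big(d,K,F,C_x,A,1/\alpha,1/\delta,\log|\mathscr F|,\log|\mathscr F'|\big).$$

*Proof.* See Appendix F. ∎

For example, suppose the family $f(\cdot;\cdot)$ is known to be one of $N$ candidates satisfying Assumption 1. Listing their scores meets Assumptions 3 and 4 exactly, with $|\mathscr F|\le NH$ and $|\mathscr F'|\le NJ$. The query bound is then polynomial in $\log N$.

## V. Examples

**Proposition 7 (Bounds on the Action).**

1. *Let a group of orthogonal maps, possibly trivial, preserve $f$. Suppose the restriction of $\mathcal H_\lambda$ to invariant functions has spectral gap at least $\mathsf g$ for all $\lambda\le\Lambda$. Then $\mathcal A\le\Lambda^2F^2/\mathsf g^3$.*
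2. *Let $f=\min\{f_0,F\}$, where $f_0$ is convex and $0\le f_0(x)\le K(|x|+C_x)$. One may take $\mathsf g=1/2$ provided that, for a large universal $C$,*
$$F\ge C\Lambda K^2\big(d+C_x^2+\Lambda K(\sqrt d+C_x)\big).$$
3. *Fix a finite list of smooth, bounded, Lipschitz functions, each with minimum zero and positive lower limit at infinity. Suppose each has finitely many global minimizers, all non-degenerate, which form one orbit of a finite group of its orthogonal symmetries. Let $f(x)=\sum_jf_j((Ux)_j)$, where $U$ is orthogonal, the blocks $(Ux)_j$ partition the coordinates, and each $f_j$ is on the list. Then one may take $\mathsf g>0$ depending only on the list.*

*Proof.* See Appendix G. ∎

**Gapped and convex objectives.** Part 1 covers the gap condition under which adiabatic optimization is analyzed. Part 2 covers convex objectives, including the one in Proposition 2. The algorithm can apply the cap itself, and $\Lambda$ does not depend on $F$.

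**Multi-modal landscapes.** Part 3 covers rotated sums of symmetric double wells, which have $2^d$ global minimizers. By symmetry, $\pi^\star$ weights all of them equally. The total variation guarantees therefore also exclude mode collapse.

**Comparison with the Gibbs path.** Part 3 also covers asymmetric wells, as in [6], [7]. Take $d$ copies of a double well whose second minimum has height $c>0$ and whose barrier exceeds $3c$. For the Gibbs laws proportional to $e^{-\lambda f}\gamma$, test (1) with a function of one coordinate that steps from 0 to 1 at the top of the barrier.

By Laplace's method, its mean changes at rate $e^{-c\lambda+o(\lambda)}$, while its mean squared gradient is at most $e^{-3c\lambda+o(\lambda)}$. The squared speed is thus at least $e^{c\lambda-o(\lambda)}$. Concentration requires $\lambda$ of order $d/\alpha$, so the Gibbs path has exponential action while the ground-state path has polynomial action. Algorithms designed to recover the separable structure can also solve these examples [6].

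## VI. Conclusion

Adding a denoising term to the weights turns iterative reweighting into a stable classical version of quantum annealing. When the ground-state path has polynomial action and its scores lie near a tractable class, minimization policies can be learned at polynomial cost. We leave open whether the exponents can be made practical, and whether some variant works with mean-square approximation in Assumption 3.

## References

[1] Y. Hu and N. Li, "D-IMPL: A diffusion-based solver for parameterized BBOs," arXiv:2609.22752, 2026.

[2] J. Ho, A. Jain, and P. Abbeel, "Denoising diffusion probabilistic models," *NeurIPS*, 2020.

[3] S. Krishnamoorthy, S. Mashkaria, and A. Grover, "Diffusion models for black-box optimization," *ICML*, 2023.

[4] Z. Li et al., "Diffusion model for data-driven black-box optimization," arXiv:2403.13219, 2024.

[5] A. Finnila et al., "Quantum annealing: A new method for minimizing multidimensional functions," *Chem. Phys. Lett.*, vol. 219, 1994.

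[6] D. Herman et al., "Mechanisms for quantum advantage in global optimization of nonconvex functions," arXiv:2510.03385, 2025.

[7] J. Leng, Y. Zheng, and X. Wu, "A quantum-classical performance separation in nonconvex optimization," arXiv:2311.00811, 2023.

[8] M. Jarret, S. Jordan, and B. Lackey, "Adiabatic optimization versus diffusion Monte Carlo methods," *Phys. Rev. A*, vol. 94, 2016.

[9] M. Hastings, "The power of adiabatic quantum computation with no sign problem," arXiv:2005.03791, 2020.

[10] J. Leng, K. Wu, X. Wu, and Y. Zheng, "(Sub)exponential quantum speedup for optimization," arXiv:2504.14841, 2025.

[11] S. Bravyi, "Monte Carlo simulation of stoquastic Hamiltonians," *Quantum Inf. Comput.*, vol. 15, 2015.

[12] S. Bravyi, G. Carleo, D. Gosset, and Y. Liu, "A rapidly mixing Markov chain from any gapped quantum many-body system," *Quantum*, vol. 7, 2023.

[13] S. Pilati, E. Inack, and P. Pieri, "Self-learning projective quantum Monte Carlo simulations guided by restricted Boltzmann machines," arXiv:1907.00907, 2019.

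[14] J. Claisse, G. Conforti, Z. Ren, and S. Wang, "Mean field optimization problem regularized by Fisher information," arXiv:2302.05938, 2023.

[15] W. Guo, M. Tao, and Y. Chen, "Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling," *ICLR*, 2025.

[16] P. Halmos and B. Hanin, "The score Hamiltonian: Mapping diffusion to adiabatic transport," arXiv:2606.05217, 2026.

[17] M. Donsker and S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *PNAS*, vol. 72, 1975.

[18] D. Pathak, P. Agrawal, A. Efros, and T. Darrell, "Curiosity-driven exploration by self-supervised prediction," *ICML*, 2017.

[19] L. Midgley et al., "Flow annealed importance sampling bootstrap," *ICLR*, 2023.

[20] P. Del Moral, *Feynman–Kac Formulae*. Springer, 2004.

[21] S. Chen et al., "Sampling is as easy as learning the score," *ICLR*, 2023.

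[22] G. Conforti, A. Durmus, and M. Gentiloni Silveri, "KL convergence guarantees for score diffusion models under minimal data assumptions," arXiv:2308.12240, 2023.

[23] T. Salimans and J. Ho, "Progressive distillation for fast sampling of diffusion models," *ICLR*, 2022.

[24] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV*. Academic Press, 1978.

[25] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[26] H. Brascamp and E. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.

[27] B. Simon, "Semiclassical analysis of low lying eigenvalues I," *Ann. Inst. H. Poincaré A*, vol. 38, 1983.

## Appendix

### A. Notations and Ground-State Estimates

All implied constants are universal. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma)$. We suppress $\xi$, and a subscript $h$ on a ground-state quantity stands for $\lambda_h$. Define
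$$W_\lambda=\lambda f-E_\lambda,\qquad\mathcal E_\lambda(z)=\|\nabla z\|^2+\langle W_\lambda z,z\rangle\ge0,\qquad G=e^{t\mathcal L},\qquad\beta=B^2\sqrt t .$$
The choices (4) give
$$t\le\tau\le2t,\quad\sigma^2\le2t,\quad\kappa\le4B\sqrt t,\quad\beta\le\eta^2,\quad H\beta^3\le2\eta,\quad Ht\ge A/\eta. \tag{6}$$

The operator $\mathcal H_\lambda$ is a bounded perturbation of $-\mathcal L$, and its semigroup improves positivity. Its spectrum is therefore discrete, $E_\lambda$ is simple, and $\varphi_\lambda$ is analytic in $\lambda$ [24]. Elliptic regularity gives $\varphi_\lambda\in C^2$.

**Lemma 8.** *For $0\le\lambda\le\Lambda$:*

1. *$|b_\lambda|\le B$, $|W_\lambda|\le B^2$, and $\operatorname{div}b_\lambda-y\cdot b_\lambda+|b_\lambda|^2=W_\lambda$.*
2. *A sample from $\mu_\lambda$ can be written as a standard Gaussian vector plus a vector of norm at most $2B$.*
3. *$2|\langle z,\partial_\lambda\varphi_\lambda\rangle|\le|\dot\mu_\lambda|\sqrt{\mathcal E_\lambda(z)}$ for $z\in H^1(\gamma)$, and*
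$$|\dot\mu_\lambda|=2\big\|(\mathcal H_\lambda-E_\lambda)^{-3/2}(f-\mathbb E_{\mu_\lambda}f)\varphi_\lambda\big\|.$$

*Proof.* For part 1, the Feynman–Kac formula gives
$$e^{-s\mathcal H_\lambda}1(x)=\mathbb E_x\exp\Big(-\lambda\int_0^sf(X_r)\,dr\Big),$$
where $X$ is the Ornstein–Uhlenbeck process. Two copies driven by the same noise are at distance $e^{-r}|x-x'|$. The logarithm of this function is therefore $\lambda K$-Lipschitz. After normalization it converges to $\varphi_\lambda$ in $L^2$, and almost everywhere along a subsequence. This bounds $b_\lambda$. Both $\lambda f$ and $E_\lambda$ lie in $[0,\Lambda F]$, which bounds $W_\lambda$. The identity is $\mathcal L\varphi_\lambda=W_\lambda\varphi_\lambda$ divided by $\varphi_\lambda$.

For part 2, $\mu_\lambda$ is stationary for $dX=(2b_\lambda(X)-X)\,dr+\sqrt2\,d\mathsf W$, where $\mathsf W$ is Brownian motion. In stationarity,
$$X_0=\sqrt2\int_{-\infty}^0e^r\,d\mathsf W_r+2\int_{-\infty}^0e^rb_\lambda(X_r)\,dr .$$

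For part 3, put $z=q\varphi_\lambda$. Integration by parts gives $\mathcal E_\lambda(z)=\int|\nabla q|^2d\mu_\lambda$, and the derivative in (1) equals $2\langle z,\partial_\lambda\varphi_\lambda\rangle$. Such $z$ are dense in $H^1(\gamma)$. This proves the inequality and shows that $|\dot\mu_\lambda|=2\|(\mathcal H_\lambda-E_\lambda)^{-1/2}\partial_\lambda\varphi_\lambda\|$. Differentiating the eigenvalue equation gives
$$(\mathcal H_\lambda-E_\lambda)\partial_\lambda\varphi_\lambda=-(f-\mathbb E_{\mu_\lambda}f)\varphi_\lambda,$$
with $\partial_\lambda\varphi_\lambda\perp\varphi_\lambda$. ∎

### B. Two Properties of the Weights

Rescaling the weights of an instance does not change its normalized reweighted law. We may therefore analyze
$$\tilde w_h=e^{2\tau E_h}w_h=e^{-2\tau W_h(y)}\operatorname{clip}\big(1+\tfrac14\ell(\hat v_h)\big)\in[\tfrac14,2].$$
For $x\in\mathbb B$ this is a function of $(x,y)$, since $v=(ay-x)/\sigma$. Let $(X,Y)$ denote the stationary pair $X\sim\gamma$, $Y=aX+\sigma\omega$. By reversibility, $Gu(y)=\mathbb E[u(X)|Y=y]$.

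**Lemma 9.**

1. *There is a function $\mathrm{rem}(\omega)\ge0$ with mean $O(\beta^3)$ such that, for every $x$ and every denoiser,*
$$\tilde w_h\le1-2\tau W_h(y)+\tfrac14\ell(\hat v_h)+\mathrm{rem}(\omega). \tag{7}$$
*Moreover, for every $x$,*
$$\tfrac14\mathbb E_\omega\,\ell(v_{b_h})=2\tau\,\mathbb E_\omega W_h(y). \tag{8}$$
2. *Let $g_h=(1-2\tau W_h-C_1\beta^3)^{1/2}$, for a suitable universal $C_1$. For every denoiser,*
$$\mathbb E\Big[\frac{1_{\mathbb B}(X)\,g_h(Y)^2}{\tilde w_h(X,Y)}\,\Big|\,Y\Big]\le1. \tag{9}$$

*Proof.* Since $|v|\le|\omega|+1$, every denoiser satisfies
$$|\ell|\le\bar\ell(\omega):=\kappa^2+2\kappa(|\omega|+1).$$
By (6) and $d\le B^2$, we have $\mathbb E\bar\ell^{\,k}=O(\beta^k)$ for $k\le4$. Also $\operatorname{clip}(1+s)\le1+s+4|s|^3$ for all real $s$, and $\tau|W_h|\le2\beta^2$. Expanding the exponential proves (7) with $\mathrm{rem}=C(\beta^4+\beta^2\bar\ell+\bar\ell^3)$.

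Next, $v=(\omega-\sigma y)/a$. Gaussian integration by parts gives
$$\mathbb E_\omega[v\cdot b_h(y)]=\frac\sigma a\,\mathbb E_\omega[\operatorname{div}b_h(y)-y\cdot b_h(y)].$$
The divergence is integrable by Lemma 8(1). Since $\ell(v_{b_h})=8\tau|b_h|^2+(4\sigma/a)\,v\cdot b_h$, the identity in Lemma 8(1) yields (8).

For part 2, use the formula $v=(aY-X)/\sigma$ for all $X$. Then $v$ is standard Gaussian and independent of $Y$. Put
$$s=\tfrac14\ell=\tfrac14|\hat v_h|^2-\tfrac12v\cdot\hat v_h .$$
Conditionally on $Y$,
$$\mathbb Es=\tfrac14|\hat v_h|^2,\qquad\mathbb Es^2=\tfrac14|\hat v_h|^2+\tfrac1{16}|\hat v_h|^4,\qquad\mathbb E|s|^3=O(\beta^3).$$
For all real $s$,
$$1/\operatorname{clip}(1+s)\le1-s+s^2+2|s|^3 .$$
The terms in $|\hat v_h|^2$ cancel in expectation. This cancellation is the reason for the coefficient $1/4$ in (3). Hence $\mathbb E[1/\tilde w_h|Y]\le e^{2\tau W_h+C_1\beta^3}$. Finally, $g_h^2\le e^{-2\tau W_h-C_1\beta^3}$. ∎

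### C. An Adiabatic Estimate without a Gap

Define the positivity-preserving operators
$$T_hu=g_h\,G(1_{\mathbb B}u),$$
and let $u_0=1$ and $u_h=T_hu_{h-1}$.

**Lemma 10.** *Each $T_h$ has norm at most one, and $\|u_H-\varphi_\Lambda\|=O(\sqrt\eta)$.*

*Proof.* **Step 1: Dissipation.** Let $z=G(1_{\mathbb B}u)$. On Hermite polynomials of degree $k$, the operator $G^{-2}$ multiplies by $e^{2tk}=(1+2\tau)^k\ge1+2\tau k$. Hence $\|z\|^2+2\tau\|\nabla z\|^2\le\|u\|^2$. Since $g_h^2\le1-2\tau W_h$,
$$\|T_hu\|^2\le\|u\|^2-2\tau\mathcal E_h(z). \tag{10}$$

**Step 2: Consistency.** Lemma 8(2) gives
$$\|1_{\mathbb B^c}\varphi_h\|^2\le\sigma^6\,\mathbb E_{\mu_h}|x|^6=O(\beta^6).$$
The inequality $|e^{-s}-1+s|\le s^{3/2}$ for $s\ge0$ gives
$$\|G\varphi_h-(1+tW_h)\varphi_h\|\le t^{3/2}\|\nabla(W_h\varphi_h)\|\le t^{3/2}(B+B^3)=O(\beta^3).$$
Also $g_h(1+tW_h)=1+O(\beta^3)$ uniformly. Therefore
$$\|T_h\varphi_h-\varphi_h\|=O(\beta^3). \tag{11}$$

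**Step 3: Motion of the target.** Put
$$\zeta_h=\varphi_{h+1}-\varphi_h,\qquad m_h=\int_{\lambda_h}^{\lambda_{h+1}}|\dot\mu_\lambda|\,d\lambda .$$
Cauchy–Schwarz gives $\sum_hm_h^2\le A/H$ and $\sum_hm_h\le\sqrt A$. By Lemma 8(3),
$$2|\langle z,\zeta_h\rangle|\le m_h\sup_{\lambda\in[\lambda_h,\lambda_{h+1}]}\sqrt{\mathcal E_\lambda(z)}. \tag{12}$$
On this interval $W_\lambda$ varies by at most $B^2/H$ in sup norm. Since $\mathcal E_h(\varphi_h)=\mathcal E_{h+1}(\varphi_{h+1})=0$, the triangle inequality gives $\sqrt{\mathcal E_\lambda(\zeta_h)}\le2B/\sqrt H$. Taking $z=\zeta_h$ in (12) and summing yields
$$\sum_h\|\zeta_h\|^2\le B\sqrt{A/H}\le\eta. \tag{13}$$
For $\|z\|\le2$, (12) and Young's inequality give
$$2|\langle z,\zeta_h\rangle|\le2\tau\mathcal E_h(z)+\frac{8\tau B^2}{H}+\frac{m_h^2}{8\tau}. \tag{14}$$

**Step 4: Summation.** Let $e_h=u_{h-1}-\varphi_h$ and $z_h=G(1_{\mathbb B}e_h)$. Both have norm at most 2, and $e_1=-\zeta_0$. By (11),
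$$e_{h+1}=T_he_h-\zeta_h+O(\beta^3)$$
in $L^2(\gamma)$. Moreover $\|T_he_h-z_h\|=O(\beta^2)$. Expand the square and apply (10) and (14). The terms in $\mathcal E_h(z_h)$ cancel, leaving
$$\|e_{h+1}\|^2\le\|e_h\|^2+\frac{8\tau B^2}H+\frac{m_h^2}{8\tau}+2\|\zeta_h\|^2+O(\beta^3).$$
By (6) and (13),
$$\|e_H\|^2=O\Big(\tau B^2+\frac A{\tau H}+\eta+H\beta^3\Big)=O(\eta).$$
Finally, $u_H-\varphi_\Lambda=T_He_H+O(\beta^3)$. ∎

### D. Proof of Theorem 3: Concentration of G-IMPL

Fix $\xi$. Let $\psi_h=(d\pi_h/d\gamma)^{1/2}$, and let $Z_h$ be the mean of $\tilde w_h$ when $x\sim\pi_{h-1}$.

**Step 1: Pointwise domination.** Discard the contribution of $x\notin\mathbb B$, then use Cauchy–Schwarz and (9):
$$Z_h\frac{d\nu_h}{d\gamma}(y)\ \ge\ \mathbb E\big[1_{\mathbb B}(X)\psi_{h-1}(X)^2\tilde w_h\,\big|\,Y=y\big]\ \ge\ (T_h\psi_{h-1})(y)^2. \tag{15}$$

**Step 2: Total mass.** Write $m(y)=\mathbb E[v|y]$ and $v^\star=v_{b_h}$. Since $\hat v_h$ is the projection of $\tilde v_h$ onto a ball containing $v^\star$,
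$$\begin{aligned}\mathbb E[\ell(\hat v_h)-\ell(v^\star)]&=\mathbb E\big[|\hat v_h-\tilde v_h|^2-|v^\star-\tilde v_h|^2\big]+2\mathbb E\big[(\tilde v_h-m)\cdot(\hat v_h-v^\star)\big]\\&\le4\kappa\,\mathbb E|\tilde v_h-m|.\end{aligned}$$
Equations (7) and (8) now give $Z_h\le1+\kappa\,\mathbb E|\tilde v_h-m|+O(\beta^3)$. Thus
$$\mathbb E_\xi(Z_h-1)_+=O(\varepsilon+\beta^3).$$

**Step 3: Telescoping.** Let $\chi_H=\varphi_\Lambda$ and $\chi_{h-1}=T_h^*\chi_h$. These functions are nonnegative and have norm at most one. We also have
$$\|\psi_h-(d\nu_h/d\gamma)^{1/2}\|^2\le2d_{\rm TV}(\pi_h,\nu_h).$$
Together with (15), this gives
$$\langle\psi_h,\chi_h\rangle\ge\langle\psi_{h-1},\chi_{h-1}\rangle-(Z_h-1)_+-\sqrt{2d_{\rm TV}(\pi_h,\nu_h)} .$$
By Lemma 10, $\langle\psi_0,\chi_0\rangle=\langle u_H,\varphi_\Lambda\rangle\ge1-O(\sqrt\eta)$. Summing over $h$ and averaging over $\xi$ yields
$$\mathbb E_\xi[1-\langle\psi_H,\varphi_\Lambda\rangle]=O(\sqrt\eta+H\sqrt\varepsilon+H\beta^3)=O(\sqrt\eta).$$
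The bound $d_{\rm TV}(\pi_H,\pi^\star)\le\sqrt{2(1-\langle\psi_H,\varphi_\Lambda\rangle)}$ and Jensen's inequality finish the proof. ∎

### E. Proofs of Theorem 4 and Corollary 5

Here we write $\epsilon=\sqrt\eta$. Let $\hat p$ be the final empirical measure, and define
$$\hat Z_h=\prod_{j\le h}\Big(\frac1n\sum_i\tilde w_j^i\Big).$$
We first bound $\hat Z_h$ from above using the least-squares fits. We then bound $\hat Z_H\hat p(S)$ from below for all sequences of denoisers simultaneously.

**Step 1: The mass does not grow.** Let $b^\circ$ approximate $b_h$ as in Assumption 3. When $|y|\le2/\sigma$,
$$|\ell(v_{b^\circ})-\ell(v_{b_h})|=O\big(t^{3/2}(1+|\omega|)\big). \tag{16}$$
Otherwise $|\omega|>\sigma^{-2}$. This event has probability $O(\sigma^8d^2)=O(\beta^8)$, and the difference is always at most $2\bar\ell(\omega)$. By Cauchy–Schwarz, the expected difference is $O(\beta^3)$ for every starting point.

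Average (7) over the particles. The empirical loss of $\hat b_h$ is at most that of $b^\circ$, and the remainder does not depend on the denoiser. By (8),
$$\mathbb E[\hat Z_h\mid\text{rounds before }h]\le(1+C\beta^3)\hat Z_{h-1}.$$
The maximal inequality for nonnegative supermartingales and (6) give
$$\mathbb E\hat Z_H\le1+O(\eta),\qquad\mathbb P\big(\max_h\hat Z_h>1/\epsilon\big)=O(\epsilon). \tag{17}$$

**Step 2: A bounded test function on lineages.** Fix a Borel set $S$ and a deterministic sequence in $\mathscr F^H$. Let $y_0\sim\gamma$, and obtain $y_1,\dots,y_H$ by iterating (2). For a function $\Phi$ of $(y_0,\dots,y_h)$, write
$$\Gamma_h(\Phi)=\mathbb E\Big[\Phi\prod_{j\le h}\tilde w_j\Big].$$
Let $\chi_H=\varphi_\Lambda1_S$ and $\chi_{h-1}=T_h^*\chi_h=1_{\mathbb B}G(g_h\chi_h)$. Define
$$R_h=\chi_h(y_h)\prod_{j\le h}\frac{1_{\mathbb B}(y_{j-1})\,g_j(y_j)}{\tilde w_j}.$$
By construction,
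$$\mathbb E[\tilde w_hR_h\mid y_0,\dots,y_{h-1}]=R_{h-1}. \tag{18}$$
Lemma 10 therefore gives
$$\Gamma_H(R_H)=\langle\varphi_\Lambda1_S,u_H\rangle\ge\pi^\star(S)-O(\epsilon).$$

The key estimate is
$$\Gamma_h(R_h^2)=\mathbb E\Big[\chi_h(y_h)^2\prod_{j\le h}\frac{1_{\mathbb B}(y_{j-1})\,g_j(y_j)^2}{\tilde w_j}\Big]\le\|\chi_h\|^2\le\pi^\star(S). \tag{19}$$
To prove it, note that the projection in (2) is inactive wherever the product is nonzero. We may thus replace the chain by the stationary Ornstein–Uhlenbeck chain. Given $y_j,\dots,y_h$, the point $y_{j-1}$ then has the law of $X$ given $Y=y_j$. Integrate out $y_0,y_1,\dots,y_{h-1}$ in this order, using (9) each time.

Let $\Theta=(H+1)/\epsilon$ and $\bar R_h=R_h1\{\max_{j\le h}R_j\le\Theta\}$. Decompose according to the first time that $R_j$ exceeds $\Theta$. By (18) and (19),
$$\Gamma_H(R_H-\bar R_H)\le\sum_{j=0}^H\frac{\Gamma_j(R_j^2)}\Theta\le\epsilon .$$
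Now set
$$\Phi_H=(2\bar R_H-\bar R_H^2)_+,\qquad\Phi_{h-1}=\mathbb E[\tilde w_h\Phi_h\mid y_0,\dots,y_{h-1}].$$
Since $R_H$ vanishes when $y_H\notin S$, we have $\Phi_H\le1_S(y_H)$. Backward induction with (18) gives $0\le\Phi_h\le2\bar R_h\le2\Theta$. Finally,
$$\mathbb E\Phi_0=\Gamma_H(\Phi_H)\ge2\Gamma_H(\bar R_H)-\Gamma_H(R_H^2)\ge\pi^\star(S)-O(\epsilon).$$

**Step 3: Concentration for a fixed sequence.** Run Algorithm 2 with this sequence in place of the fitted fields. Define
$$Q_h=\frac{\hat Z_h}n\sum_i\Phi_h(\text{lineage of }x_h^i),\qquad Q_h'=\frac{\hat Z_{h-1}}n\sum_i\tilde w_h^i\,\Phi_h(\text{lineage of }y_h^i).$$
The sequence $\mathbb E\Phi_0,Q_0,Q_1',Q_1,\dots,Q_H',Q_H$ is a martingale. Each transition is a sum of $n$ conditionally independent terms. In round $h$ these terms lie in $[0,4\Theta\hat Z_{h-1}/n]$.

Reveal the terms one at a time, and stop before any round with $\hat Z_{h-1}>1/\epsilon$. There are at most $(2H+1)n$ increments, each bounded by $4\Theta/(\epsilon n)$. Azuma's inequality and $Q_H\le\hat Z_H\hat p(S)$ give
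$$\mathbb P\Big(\max_h\hat Z_h\le1/\epsilon\ \text{ and }\ \hat Z_H\hat p(S)<\pi^\star(S)-C\epsilon\Big)\le\exp(-cn\epsilon^6/H^3). \tag{20}$$

**Step 4: The fitted sequence.** Realize all runs with the same initial points, Gaussian noises and uniform resampling variables. The actual run coincides with the fixed-sequence run for the sequence that it selects. A union bound over $\mathscr F^H$ therefore bounds the event in (20), for the actual run, by
$$|\mathscr F|^H\exp(-cn\epsilon^6/H^3)\le\epsilon .$$
With (17), we obtain $\hat Z_H\hat p(S)\ge\pi^\star(S)-O(\epsilon)$ with probability $1-O(\epsilon)$.

The case $S=\mathbb R^d$ gives $\mathbb E(1-\hat Z_H)_+=O(\epsilon)$. By (17), also $\mathbb E(\hat Z_H-1)_+=O(\epsilon)$. For every fixed $S$,
$$\mathbb E\hat p(S)\ge\mathbb E[\hat Z_H\hat p(S)]-\mathbb E(\hat Z_H-1)_+\ge\pi^\star(S)-O(\epsilon).$$
The left side is the probability that the output lies in $S$. The constant does not depend on $S$, so Theorem 4 follows. ∎

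*Proof of Corollary 5.* Each fit minimizes a convex quadratic over a box. Projected gradient descent brings the average loss within $t^{3/2}$ of its minimum in polynomial time. Round each coefficient toward zero to a multiple of $t/B$. This changes the field by at most $t$, so it changes each loss by at most the right side of (16). Step 1 therefore still holds. The rounded fields belong to a class of size at most $(1+2B/t)^D$, to which Steps 2–4 apply. ∎

### F. Proof of Theorem 6: Sample Complexity of the Policy

By Theorem 4, the $M$ training pairs can be coupled to exact independent samples from $\rho(d\xi)\pi^\star(dx|\xi)$. The coupling fails with probability $O(M\sqrt\eta)=O(\delta)$. It therefore suffices to treat exact samples.

**Step 1: The sampling error.** Fix $\xi$ and the fitted fields $\hat b'_k$. Compare path laws with the stationary chain of step $t'$. The noising chain started from $\pi^\star$ has density $\varphi_\Lambda(z_0)^2$. The chain (5) has density $\exp(-\frac12\sum_k\ell_k)$, where $\ell_k$ is the relative loss at level $k$. Data processing gives
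$$d_{\rm KL}(\pi^\star\|\hat\pi)\le d_{\rm KL}(\pi^\star\|\gamma)+\tfrac12\sum_{k=1}^J\mathbb E\ell_k .$$

Let $I(s)$ be the relative Fisher information of $\pi^\star$ after Ornstein–Uhlenbeck time $s$. By Gaussian integration by parts, the conditional mean of the velocity at level $k$ is $-(2\sigma'/a')b'_k$. Hence
$$\tfrac12\mathbb E\ell_k=4\tau'\,\mathbb E_{p_k}|\hat b'_k-b'_k|^2-\tau'I(kt').$$
We use the standard facts [25]
$$d_{\rm KL}(\pi^\star\|\gamma)=\int_0^\infty I(s)\,ds,\qquad I(s+r)\le e^{-2r}I(s).$$
Since $I(0)\le4B^2$ and $\tau'\ge t'$, comparing the integral with its Riemann sum gives
$$d_{\rm KL}(\pi^\star\|\hat\pi)\le4B^2t'+2B^2e^{-2Jt'}+4\tau'\sum_k\mathbb E_{p_k}|\hat b'_k-b'_k|^2. \tag{21}$$
The first two terms total at most $6\delta^2$.

**Step 2: The regression error.** The denoisers in this stage have norm $O(B\sqrt{t'})=O(\delta)$. By Lemma 8(2), the length of each velocity has sub-Gaussian norm $O(B)$. Each loss therefore has sub-Gaussian norm $O(\delta B)$. The maximal inequality for a finite class bounds the expected excess risk at each level by
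$$O\big(\delta B\sqrt{\log(2|\mathscr F'|)/M}\big)=O(\delta^2/J).$$
Assumption 4 and $Jt'\le\log(eB/\delta)$ now show that the last term of (21) has expectation $O(\delta^2)$. Pinsker's inequality gives the total variation bound, and Lemma 1 gives concentration. The query count is $MnH$. ∎

### G. Proof of Proposition 7: Bounds on the Action

**Part 1.** The ground state is invariant, by uniqueness. Thus $(f-\mathbb E_{\mu_\lambda}f)\varphi_\lambda$ is invariant, is orthogonal to $\varphi_\lambda$, and has norm at most $F/2$. Lemma 8(3) gives $|\dot\mu_\lambda|^2\le F^2/\mathsf g^3$.

**Part 2.** For a harmonic potential plus a convex potential, the ground state is the harmonic ground state times a log-concave function [26, Theorem 6.1]. The ground-state law of $-\mathcal L+\lambda f_0$ is therefore 1-strongly log-concave. Its Poincaré constant is at most one, so this operator has gap at least one.

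Let $e_0\le e_1$ be the two lowest eigenvalues of the capped operator, and suppose $e_1\le e_0+1/2$. Testing with the constant function gives $e_0\le\Lambda K(\sqrt d+C_x)$. Let $u$ be a unit vector in the span of the two eigenfunctions. The harmonic-oscillator form of $-\mathcal L$ gives
$$\||x|u\|^2\le4\|\nabla u\|^2+2d\le4e_1+2d .$$
Since $(f_0-F)_+\le f_0^2/F$, removing the cap raises the energy of $u$ by at most
$$2\Lambda K^2(4e_1+2d+C_x^2)/F<\tfrac12 .$$
By the min-max principle, the second uncapped eigenvalue is below $e_0+1$. The first is at least $e_0$. This contradicts the uncapped gap.

**Part 3.** After rotation, $\mathcal H_\lambda$ is a tensor sum over the blocks. On functions invariant under the product of the symmetry groups, its gap is the least invariant gap of a block. For one block, this gap is positive and continuous in $\lambda$. It remains to consider $\lambda\to\infty$.

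Let the block function $f_j$ have $m$ minimizers. Simon's theorem [27, Theorem 1.1] applies to $-\Delta+\lambda f_j+\sqrt\lambda\,q$ for smooth $q$ bounded below. It states that the eigenvalues, divided by $\sqrt\lambda$, converge to those of the direct sum of the harmonic approximations at the minimizers, each shifted by the value of $q$ there.

For any $c>0$ and large $\lambda$, our trap $|x|^2/4$ lies between $0$ and $c\sqrt\lambda\,|x|^2$. Letting $c\to0$ shows that our block operator has the same limits as for $q=0$. By symmetry these limits satisfy $e_0=\dots=e_{m-1}<e_m$. For large $\lambda$, exactly $m$ eigenvalues therefore lie below $\frac12(e_0+e_m)\sqrt\lambda$.

Cut off the $m$ harmonic ground states radially, so that their supports are disjoint and the group permutes them. Every unit vector in their span has energy $(e_0+o(1))\sqrt\lambda$. The combinations whose coefficients sum to zero form an $(m-1)$-dimensional space orthogonal to all invariant functions. So $m-1$ of the $m$ low eigenvalues belong to the orthogonal complement of the invariant functions. The invariant gap thus grows at least as a constant times $\sqrt\lambda$, and it is bounded below uniformly in $\lambda\ge0$. ∎
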